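# Contained Rewritings with Arithmetic Comparisons over a Dense Order: Decidability and Non-elementary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conjunctive queries and views with arithmetic comparisons (CQACs) over the rationals, under the open world assumption. We ask whether a query has a contained rewriting with a satisfiable expansion, that is, whether the views can ever yield a certain answer. We prove that this problem is decidable for all CQAC queries and views, and that it is coNEXPTIME-complete. Nevertheless, the number of subgoals in the shortest rewriting can be a tower of exponentials. With CQAC views, this already happens for queries with two closed left and two closed right semi-interval comparisons. Closed semi-interval queries with at most one right comparison need at most doubly exponentially many subgoals.

We then turn to maximally contained rewritings over CQAC views of arity at most one. Every CQAC query has a finite one, and it can be computed. Its worst-case size is Ackermannian, and deciding whether it must use a given view is ACKERMANN-complete. Over the integers, with arbitrary constants allowed in rewritings, the existence of a contained rewriting is undecidable even for one unary view.

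## 1. Introduction

A data integration system answers a query from views, and the answers it can guarantee are those returned by contained rewritings. The first question about a query is therefore whether it has a contained rewriting at all. The same question arises in access control, where one asks whether publishing the views can ever disclose an answer to a confidential query. Throughout, a contained rewriting must have a satisfiable expansion, and its *size* is its number of view subgoals.

For conjunctive queries (CQs), a contained rewriting can be shortened to the size of the query [14]. For conjunctive queries with arithmetic comparisons (CQACs), Afrati, Li and Mitra [3] proved that the existence of an *equivalent* rewriting is decidable. They noted that their argument does not extend to maximally contained rewritings (MCRs), which they constructed in special cases. Afrati and Damigos [2] construct MCRs for arbitrary CQAC views when the query has closed left semi-interval (LSI) comparisons and one closed right semi-interval (RSI) comparison. To our knowledge, it was not known for general CQACs whether one can even decide if the MCR is empty.

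The following example shows why a search through short rewritings cannot work. Write $\bar X$ for $X_1,\dots,X_5$ and $\bar X'$ for $X_2,\dots,X_6$.

$$
\begin{aligned}
v(\bar X)\ &\text{:-}\ c(\bar X,1,1,Z_1),\ c(\bar X,2,Z_1,Z_2),\ c(\bar X,3,Z_2,Z_3),\ c(\bar X,4,Z_3,-1),\ X_1<\dots<X_5.\\
Q()\ &\text{:-}\ c(\bar X,K,A,B),\ c(\bar X',K,A',B'),\ A\ge0,\ A'\ge0,\ B\le0,\ B'\le0.
\end{aligned}
$$

The query $Q$ has a contained rewriting using $v$, but every such rewriting has more than $10^{55000}$ subgoals (Section 6).

We decide existence without searching for the rewriting. When there is no contained rewriting, a single finite rule chooses the hidden values of all view instances so that the query is false. This rule can be guessed and checked.

Table 1 lists our bounds. Here $n$ is the size of the query and the views, and $\exp_k$ is the $k$-fold exponential.

| Query | CQAC views | Shortest contained rewriting, worst case | Reference |
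|---|---|---|---|
| closed semi-interval, at most one RSI | any arity | at most $\exp_2(n^{O(1)})$ | Thm. 7.1 |
| two closed LSIs, two closed RSIs | any arity | tower of height $\Theta(n)$ | Thms. 5.2, 6.2 |
| semi-interval | fixed arity $r\ge2$ | $\exp_r(n^{\Theta(1)})$ | Thms. 5.2, 6.2 |
| any CQAC | fixed arity $r\ge1$ | at most $\exp_{2r}(n^{O(1)})$ | Thm. 5.2 |
| any CQAC | any arity | tower of height $\Theta(n)$ | Thms. 5.2, 6.2 |

*Table 1: Size of contained rewritings over the rationals.*

Our contributions are the following. The first three are over the rationals.

- The existence of a contained rewriting for CQAC queries and views is coNEXPTIME-complete. It is $\Pi_2^p$-complete for Boolean queries and views of bounded arity (Theorems 5.1 and 6.1).
- We prove the bounds of Table 1. For closed semi-interval queries, the jump from elementary to non-elementary size occurs exactly at two LSIs and two RSIs. This is the case that [2] singles out as the first one beyond its containment test.
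- For CQAC views of arity at most one, every CQAC query has a computable finite MCR. We prove Ackermannian upper and lower bounds on its size, and show that deciding whether it needs a given view is ACKERMANN-complete (Theorems 8.1 and 9.1). The lower bounds use queries that compare variables.
- Over the integers, where a rewriting may mention any constants, existence is undecidable for CQAC queries and one unary view (Theorem 10.1).

Sections 2 and 3 contain related work and definitions. Section 4 proves a pumping lemma for view instances. Sections 5–7 concern contained rewritings, Sections 8 and 9 concern MCRs, and Section 10 concerns the integers.

## 2. Related work

*Containment and rewritings:* CQAC containment is $\Pi_2^p$-complete [13, 15]. Special cases are studied in [2, 3], and smaller families of test databases in [20]. Certain answers are coNP-hard for queries with disequations [1]. Binary views and a semi-interval query can already have no finite MCR [3]. The passage from a view instance to a rewriting in Lemma 3.1 is taken from [2].

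*Disclosure:* Without comparisons and constants, one can test whether views ever disclose a query on a single instance with one value; see, for example, [5]. This fails for a view that requires $X<Y$.

*Ramsey arguments:* Deciding satisfiability by passing to a homogeneous set goes back to Ramsey [17]. Stretching such a set in the presence of function symbols is due to Ehrenfeucht and Mostowski [7]. The closest algorithmic result is that of Klin, Kopczyński, Ochremiak and Toruńczyk [12], who use order-invariant solutions to solve infinite definable constraint problems with locally finite templates. Our unknowns range over the ordered domain itself and can be compared with the data and with each other. Barsukov, Pinsker and Rydval [4] use Ramsey theory to decide containment and first-order rewritability for guarded monotone SNP. The coloring used in Theorem 6.2 is the known coloring of shift graphs [6, 10].

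*Well-quasi-orders:* Van der Meyden [15] used a well-quasi-order to show, nonconstructively, that monadic queries on indefinite order databases are tractable. Likewise, finiteness alone in Theorem 8.1 follows from Higman's lemma [11], which gives neither an algorithm nor a bound. Our length estimate is of the kind developed in [9]. Our lower bound uses a lexicographic countdown, as do the lower bounds for lossy counter machines [19].

## 3. Preliminaries

A *CQAC* has a head, at least one relational subgoal, and arithmetic comparisons (ACs) with $<,\le,>,\ge,=,\ne$. Arguments are variables or constants, and every variable occurs in a relational subgoal. Values are rational numbers, except in Section 10.

An AC is an *LSI* if it is $X<c$ or $X\le c$ for a constant $c$, and an *RSI* if it is $X>c$ or $X\ge c$. It is *closed* if it uses $\le$ or $\ge$. A *semi-interval query* has only LSIs and RSIs.

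For a query $Q$ and a finite set $\mathcal V$ of CQAC views, we use the following notation:

- $n$ is their total number of symbols, and $C$ is their set of constants;
- $b$ is the number of relational subgoals of $Q$;
- $r\ge1$ bounds the arity of the views.

An *automorphism* is an increasing bijection of $\mathbb Q$ that fixes $C$ pointwise. Two tuples have the same *order type* if an automorphism maps one to the other. Every increasing finite partial map that fixes $C$ extends to an automorphism. We write $[N]=\{1,\dots,N\}$.

### 3.1. Answering queries using views

A *witness* of a view fact $v(\bar a)$ is an assignment to the variables of the definition of $v$ that satisfies its ACs and maps its head to $v(\bar a)$. A finite set $I$ of view facts is a *consistent instance* if each of its facts has a witness. All instances below are consistent.

A *completion* of $I$ chooses one witness for each fact. We identify it with the database formed by the resulting images of the relational subgoals. A database $D$ satisfies $I\subseteq\mathcal V(D)$ exactly when it contains a completion. Hence the certain answers under the open world assumption are

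$$\mathrm{certain}(Q,I)=\bigcap\{Q(D): D\text{ is a completion of }I\}.$$

A *contained rewriting* is a CQAC $R$ over the views such that $R(I)\subseteq\mathrm{certain}(Q,I)$ for all $I$, and $R(I)\neq\emptyset$ for some $I$. Equivalently, its expansion is satisfiable and contained in $Q$. An *MCR* is a union of contained rewritings that contains every contained rewriting on all consistent instances. The union may be empty or infinite.

A pair $(I,t)$ is *critical* if $t$ is a certain answer on $I$ and on no proper subset of $I$.

**Lemma 3.1.**

1. *A contained rewriting exists if and only if some instance has a certain answer. The least size of a contained rewriting is the least number of facts in such an instance.*
2. *There is an MCR with one member of size $|I|$ for each critical pair $(I,t)$, up to automorphism. Conversely, for each critical pair $(I,t)$, every MCR has a member whose subgoals map onto $I$.*

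*Proof.* Let $t\in\mathrm{certain}(Q,I)$. Every value of $t$ occurs in $I$ or in $C$, since otherwise automorphisms would produce infinitely many certain answers.

Form $R_{I,t}$ with head $t$ and body $I$ by turning the values outside $C$ into variables and adding ACs that fix their order type. A match of $R_{I,t}$ in an instance $I'$ extends to an automorphism $\pi$ with $\pi(I)\subseteq I'$, so $\pi(t)$ is certain on $I'$. Thus $R_{I,t}$ is a contained rewriting. Conversely, the image of a match of a contained rewriting has a certain answer. This proves (1).

Every certain answer comes from a critical subinstance, so the rewritings $R_{I,t}$ of the critical pairs form an MCR. Any MCR returns $t$ on $I$. If $(I,t)$ is critical, the match that does so must use all of $I$. ∎

For a Boolean query $Q$, we say that $I$ *forces* $Q$ if $Q$ is true in every completion of $I$. For a general query, let $Q_t$ be the Boolean query obtained by substituting $t$ for the head, and add the values of $t$ to $C$. Then $t$ is certain on $I$ exactly when $I$ forces $Q_t$. It suffices to consider one tuple $t$ of each of the $2^{O(n\log n)}$ order types. We therefore prove upper bounds on size for Boolean queries only.

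### 3.2. Rates of growth

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Let $\rho_k(m,c)$ be the least $N$ such that every coloring of the $k$-subsets of $[N]$ with $c\geq2$ colors is constant on the $k$-subsets of some $m$-set. Such a set is called *homogeneous*. By [8, 17],

$$\rho_1(m,c)\le cm,\qquad \rho_{k+1}(m,c)\le c^{\rho_k(m,c)^k}+k. \tag{1}$$

For fixed $k$, this gives $\rho_k(m,c)\le\exp_{k-1}((mc)^{O(1)})$.

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x)}(x)$, where the superscript denotes iteration. Put $\mathrm{Ack}(h)=F_h(h)$. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. Completeness is under primitive recursive reductions [18].

## 4. Pumping view instances

In this section $Q$ is Boolean. We consider regularly built sequences of instances $I_1\subseteq I_2\subseteq\cdots$, and show that one member of the sequence determines whether any member forces $Q$.

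**Definition 4.1.** A *frame* consists of the following.

1. A finite set $P\supseteq C$ of *fixed points*.
2. For each open interval into which $P$ cuts $\mathbb Q$, a finite and possibly empty list of *tracks*. A track $\tau$ is a sequence $\tau(1),\tau(2),\dots$ of points of that interval, and $i$ is the *index* of $\tau(i)$. Within an interval, the track points are distinct. They are ordered first by index and then by the position of the track in the list.
3. A finite set of *shapes*. A shape is a consistent view fact over fixed points and track points whose set of indices is $[j]$, for some $0\le j\le r$.

The instance $I_N$ consists of all facts obtained from a shape by applying an increasing map $[j]\to[N]$ to its indices.

Increasing maps on indices preserve the order of the points, so $I_N$ is consistent. The *weight* $\sigma$ of the frame is the total number of fixed points, tracks, and pairs consisting of a shape and a variable of its view.

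A *term* is a fixed point, a track point, or a pair $(f,X)$, where $f$ is a fact of some $I_N$ and $X$ is a variable of its view. The indices of $(f,X)$ are those of $f$. Thus a term has at most $r$ indices, and increasing maps on indices act on terms.

A completion of $I_N$ gives a value to every term with indices in $[N]$. The completion is *uniform* if the comparison ($<$, $=$ or $>$) between two terms is unchanged whenever one increasing map into $[N]$ is applied to the indices of both.

**Lemma 4.2.** *Let $m=r\max(b,3)$ and $N_0=\rho_{2r}\big(m+2r,\,3^{(4^r\sigma)^2}\big)$. The following are equivalent.*

1. *$I_{N_0}$ does not force $Q$.*
2. *$I_m$ has a uniform completion in which $Q$ is false.*
3. *No $I_N$ forces $Q$.*

*Proof.* (3) ⇒ (1) is immediate.

(1) ⇒ (2). Take a completion of $I_{N_0}$ in which $Q$ is false. At most $4^r\sigma$ terms have their indices in a given $2r$-set. Color the set by the comparisons between all these terms, after renaming its elements $1,\dots,2r$.

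There is a homogeneous set of size $m+2r$. Let $H$ consist of its first $m$ elements. The indices of any two terms over $H$ can be padded to a $2r$-set using the last $2r$ elements. They form an initial segment of the padded set. Hence the comparison between the two terms is invariant under increasing maps into $H$.

Restrict the completion to the facts over $H$, and move $H$ onto $[m]$ by an automorphism that fixes $P$. The result is uniform, and $Q$ is false in it.

(2) ⇒ (3). Fix $N$. To compare two terms over $[N]$, map their indices increasingly into $[m]$ and compare the images. By uniformity, the result does not depend on the map.

Any three terms have at most $3r\le m$ indices in total, so this defines a total preorder. On fixed points and track points it is the actual order. By density, we can assign rationals to the remaining terms so as to realize the preorder.

The terms of each fact, together with its arguments and $C$, are ordered as in a witness of a fact of $I_m$. They therefore form a witness, and we have a completion of $I_N$.

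A match of $Q$ in this completion would use the witnesses of at most $b$ facts, with at most $br\le m$ indices. Map these indices increasingly into $[m]$. This induces an order isomorphism on the values involved, which fixes $C$ and sends database atoms to database atoms. It would give a match in the completion of $I_m$, a contradiction. ∎

## 5. The existence of a contained rewriting is decidable

**Theorem 5.1.** *Given a CQAC query and CQAC views over the rationals, deciding whether a contained rewriting exists is in coNEXPTIME. For Boolean queries and any fixed bound on the arity of the views, it is $\Pi_2^p$-complete.*

*Proof.* First let $Q$ be Boolean. The *full frame* has $P=C$, one track in each interval, and all possible shapes. Its weight is $n^{O(r)}$, and $I_m$ has $n^{O(r)}$ facts. Every instance is mapped into some $I_N$ by an automorphism. By Lemmas 3.1 and 4.2, there is no contained rewriting if and only if $I_m$ has a uniform completion in which $Q$ is false.

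Guess the order type of such a completion. In exponential time, check that it consists of witnesses, that it is uniform, and that no $b$-tuple of its atoms is a match of $Q$. For a non-Boolean query, do this for $Q_t$ for every order type of $t$. Thus nonexistence is in NEXPTIME.

For fixed $r$ and Boolean $Q$, the guess has polynomial size and the check is in coNP. Hence existence is in $\Pi_2^p$. For hardness, take Boolean CQACs $Q$ and $Q'$, and let $Q'$ define the only view, of arity zero. A contained rewriting exists exactly when $Q'\sqsubseteq Q$, which is $\Pi_2^p$-hard to decide [2, 15]. ∎

**Theorem 5.2.** *Suppose that a CQAC query has a contained rewriting using CQAC views over the rationals. Then it has one of size at most*

1. *$\exp_{O(n)}(1)$ in general;*
2. *$\exp_{2r}(n^{O(1)})$ if $r$ is fixed;*
3. *$\exp_r(n^{O(1)})$ if $r$ is fixed and the query is semi-interval.*

*Proof.* By Lemma 4.2, the instance $I_{N_0}$ of the full frame forces $Q$. It has at most $n^{O(r)}N_0^r$ facts. Items (1) and (2) follow from the bound (1) on Ramsey numbers.

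For item (3), color an $r$-set of indices by listing, separately for each fact over it, the order type of its witness. There are $c=2^{n^{O(1)}}$ colors. Put $N=\rho_r(m+r,c)$, and suppose that $Q$ is false in a completion $D$ of $I_N$. Padding as in Lemma 4.2 gives an $m$-set $H$ on which the order type of a witness depends only on the shape of its fact.

Complete an arbitrary $I_{N'}$ with witnesses of these order types. Whenever a value of a witness is neither in $C$ nor an argument of its fact, choose it fresh: it is not a point of $I_{N'}$, and no other witness uses it. Density makes this possible.

Suppose that $Q$ has a match in this completion. Map the at most $m$ indices it uses increasingly into $H$, and send each fresh value to the corresponding value in $D$. Freshness makes this a well-defined map. It preserves atoms and the position of every value relative to $C$. Since $Q$ is semi-interval, we obtain a match in $D$, a contradiction.

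So if any instance forces $Q$, then $I_N$ does. The bound follows from (1). ∎

## 6. Two LSIs and two RSIs: hardness and long rewritings

**Theorem 6.1.** *The existence of a contained rewriting is coNEXPTIME-hard, even if the query has two closed LSIs and two closed RSIs and the views are CQs with constants.*

**Construction of the color gadget.** For $q\ge2$, let $\mathrm{Col}_q(\bar X)$ be the conjunction

$$c(\bar X,1,Z_0,Z_1),\ c(\bar X,2,Z_1,Z_2),\ \dots,\ c(\bar X,q,Z_{q-1},Z_q).$$

Here $Z_0$ is the constant $1$, $Z_q$ is the constant $-1$, and the other $Z_i$ are nondistinguished variables. Say that $\bar a$ *has color* $K$ if there is an atom $c(\bar a,K,A,B)$ with $A\ge0$ and $B\le0$.

Every witness gives $\bar a$ at least one color, namely the first $K$ with $Z_K\le0$. For each $K$, some witness gives it only the color $K$: put $Z_i=1$ for $i<K$ and $Z_i=-1$ otherwise. The conjunction

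$$\mathrm{Same}(\bar X,\bar Y):\quad c(\bar X,K,A,B),\ c(\bar Y,K,A',B'),\ A\ge0,\ A'\ge0,\ B\le0,\ B'\le0$$

says that two tuples share a color.

*Proof of Theorem 6.1.* It is NEXPTIME-complete to decide whether a graph on $\{0,1\}^h$, whose edges are given by a circuit, is 3-colorable [16]. We may assume that the circuit has only NAND gates.

Take the view $v(\bar X)\ \text{:-}\ \mathrm{Col}_3(\bar X)$ of arity $h$, and a view $u()$ whose body is the ground truth table of a relation $\mathit{nand}$. The Boolean query consists of:

- $\mathrm{Same}(\bar X,\bar Y)$;
- one $\mathit{nand}$ subgoal for each gate of the circuit on input $\bar X,\bar Y$, with the output set to $1$;
- a subgoal $\mathit{nand}(U,U,U')$, with $U'$ fresh, for each input variable $U$.

An instance forces the query exactly when it contains $u()$ and its $v$-tuples in $\{0,1\}^h$ induce a subgraph that is not 3-colorable. So a contained rewriting exists exactly when the graph is not 3-colorable. ∎

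**Theorem 6.2.** *Let $r\ge2$ and $h\ge1$. Put $k_0=4^h$ and $k_{i+1}=\binom{k_i}{\lfloor k_i/2\rfloor}$. There are a CQAC view of arity $r$ and a Boolean query with $2h$ closed LSIs and $2h$ closed RSIs, of total size $O(rh)$, such that a contained rewriting exists and every contained rewriting has size greater than $k_{r-1}/r$.*

For $k\ge6$ we have $\frac12\binom{k}{\lfloor k/2\rfloor}\ge2^{k/2}$. Hence $k_{r-1}\ge\exp_{r-2}(3)$ when $h=1$, and $k_{r-1}\ge\exp_r(2h-1)$ when $h\ge2$. These are the lower bounds of Table 1.

The example in the introduction has $h=1$ and $r=5$. Its sequence begins $4,6,20,184756$, and $k_4\ge2^{184756}/184757>5\cdot10^{55000}$.

*Proof.* The view $v(X_1,\dots,X_r)$ has the ACs $X_1<\dots<X_r$ and $h$ independent copies of $\mathrm{Col}_4(\bar X)$, over different relations. The query has the $h$ corresponding copies of $\mathrm{Same}(X_1\dots X_r,\ X_2\dots X_{r+1})$.

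Join each increasing tuple $(a_1,\dots,a_r)$ to the increasing tuples $(a_2,\dots,a_{r+1})$. An instance forces the query exactly when the resulting graph on its tuples is not $4^h$-colorable. The instance of all increasing tuples over $\rho_r(r+1,4^h)$ values has this property, so a contained rewriting exists.

Now take any set of at most $k_{r-1}$ values. We properly color its increasing $j$-tuples with $k_{r-j}$ colors, by induction on $j$. For $j=1$, give all values different colors. Given a coloring $\chi$ of the $j$-tuples, regard its colors as the subsets of $[k_{r-j-1}]$ of size $\lfloor k_{r-j-1}/2\rfloor$. Color $(a_1,\dots,a_{j+1})$ by an element of the nonempty set

$$\chi(a_1,\dots,a_j)\setminus\chi(a_2,\dots,a_{j+1}).$$

This color lies outside $\chi(a_2,\dots,a_{j+1})$, while the color of $(a_2,\dots,a_{j+2})$ lies inside it. So the new coloring is proper.

For $j=r$ we obtain a proper coloring with $4^h$ colors. A forcing instance therefore has more than $k_{r-1}$ values, and so more than $k_{r-1}/r$ facts. Apply Lemma 3.1. ∎

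## 7. One RSI: doubly exponential size suffices

**Theorem 7.1.** *Let the views be CQACs over the rationals, and let $Q$ be a semi-interval query with closed ACs, at most one of which is an RSI. If $Q$ has a contained rewriting, it has one of size $\exp_2(n^{O(1)})$.*

The same holds with LSI and RSI interchanged. The proof uses a propagation similar to the Datalog test of [2, 3].

*Proof.* Let the LSIs be $X_i\le c_i$ for $i\ge1$, and let the RSI, if present, be $X_0\ge c_0$.

Expand every consistent view fact, using its own nulls for the nondistinguished variables. If the ACs of the fact imply that a null equals another null or a value, identify the two. Let $D_\infty$ be the resulting infinite set of atoms.

We mark nulls in rounds, where a mark on $z$ stands for $z<c_0$. An argument $z$ is *known to be at most $c$* if it is a value at most $c$, or if it is a null for which the ACs and marks of its fact imply $z\le c$.

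In each round, consider every homomorphism $\mu$ from the relational subgoals of $Q$ to $D_\infty$ such that each $\mu(X_i)$, $i\ge1$, is known to be at most $c_i$. The process *fails* if there is such a $\mu$ and either $Q$ has no RSI or $\mu(X_0)$ is a value at least $c_0$. If $\mu(X_0)$ is a null, mark it. The process also fails if the marks of a fact contradict its ACs.

The marks are invariant under automorphisms, so the process stabilizes or fails within $2^{O(n\log n)}$ rounds. Each mark, and a failure, depends on at most $n$ facts and $n^2$ marks already made. A failure therefore depends on $\exp_2(n^{O(1)})$ facts in total. These facts force $Q$: by induction, a completion of them in which $Q$ is false would have to respect every mark used.

Suppose that the process never fails. We show that no instance forces $Q$. For a fact $f$, let $S_f\neq\emptyset$ be the set of witnesses that respect its final marks. Weakening $<$ to $\le$ and dropping $\ne$ turns $S_f$ into a convex polyhedron. This polyhedron is closed under coordinatewise maximum, and $S_f$ is dense in it.

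Take a maximum of finitely many points of $S_f$ and perturb it. This gives one witness in $S_f$ in which $z>c$ for every null $z$ and every $c\in C$ such that $z$ is not known to be at most $c$. Marks are strict inequalities, so they imply no new equalities. We may therefore also make the values of the nulls distinct and fresh.

For any instance, these witnesses give a completion isomorphic to the corresponding part of $D_\infty$. A match of $Q$ in it would be one of the homomorphisms $\mu$ above. Since the process did not fail, the RSI is present and $\mu(X_0)$ has a value below $c_0$. This contradicts the RSI. ∎

## 8. Unary views: the MCR is finite and computable

**Theorem 8.1.** *Let $\mathcal V$ be a set of CQAC views of arity at most one, over the rationals. Every CQAC query has a finite MCR using $\mathcal V$, and it can be computed. Its members have size at most $n\,(F_{d+2s}(n)+1)$, where $s=2^{|\mathcal V|}$ and $d$ is an absolute constant.*

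In particular, the bound is primitive recursive when the number of views is fixed.

*Proof.* By Lemma 3.1, it suffices to bound a minimal instance $I$ that forces a Boolean query. We can then list all instances up to that size, up to automorphism, and test each one by listing the order types of its completions. Assume $n\ge3$.

The *letter* of a value $a$ of $I$ is the set of unary views $v$ with $v(a)\in I$. There are fewer than $s$ letters. We maintain a set $P$ of fixed points, initially $C$. A *segment* is the set of values of $I$ in one of the open intervals determined by $P$, provided that this set is nonempty. We read it as a word, and its *rank* is the number of different letters in it. We enlarge $P$ until no segment remains.

**The splitting step.** Suppose that a segment remains. Form a frame with fixed points $P$, and in the interval of each segment put one track for each letter of the segment. The shapes are:

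- the facts of $I$ that have arity zero or whose argument is in $P$;
- the facts $v(\tau(1))$, where $v$ belongs to the letter of the track $\tau$.

Let $N_0$ be the number given by Lemma 4.2 for this frame, with $r=1$. For each segment, let $w$ be the word that lists its letters in track order. In the interval of that segment, $I_N$ spells $w^N$.

We claim that some segment does not contain its word $w^{N_0+1}$ as a subsequence. Otherwise, an automorphism maps $I_{N_0}$ onto a proper subset of $I$, so $I_{N_0}$ does not force $Q$. By Lemma 4.2, no $I_N$ forces $Q$. But an automorphism maps $I$ into $I_{|I|}$, a contradiction.

Match $w^{N_0+1}$ greedily in such a segment, from the left, and add the matched values to $P$. There are fewer than $s(N_0+1)$ of them. Each remaining piece of the segment lacks the letter that the greedy match was waiting for. So the segment is replaced by segments of smaller rank.

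**The number of fixed points.** Suppose that $|P|\le x$, where $x\ge n$. The frame has weight $2^{O(x)}$, so $N_0\le\exp_3(O(x))$. After one step we therefore have $|P|\le F_d(x)$, for an absolute constant $d$.

We show by induction on $j$ that any sequence of steps that split only segments of rank at most $j$ ends with $|P|\le F_{d+2j}(x)$. For $j=0$ there are no steps.

For $j>0$, there are initially at most $x+1$ segments of rank $j$, and no new ones arise. The sequence thus consists of at most $x+1$ steps of rank $j$ and at most $x+2$ runs of steps of lower rank. With $e=d+2j-2$, it ends with

$$|P|\le F_e^{(2x+3)}(x)\le F_{e+1}(F_{e+1}(x))\le F_{e+2}(x).$$

Each step fixes at least one value, so eventually all values of $I$ are in $P$. Hence $I$ has at most $F_{d+2s}(n)$ values, and the bound on its facts follows. ∎

## 9. Unary views: the Ackermann lower bound

A view is *needed* if every MCR uses it. By Lemma 3.1, this means that it occurs in a critical pair.

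**Theorem 9.1.** *Consider CQAC queries and CQAC views of arity at most one, over the rationals.*

1. *For every $h\geq1$, there are a query and views of size $h^{O(1)}$ such that every MCR has a member of size greater than $\mathrm{Ack}(h)$.*
2. *Deciding whether a given view is needed is ACKERMANN-complete.*

*Both lower bounds hold for Boolean queries and for views that are CQs with constants.*

A query over a dense order cannot say that two values are adjacent. We construct an instance on which every completion that avoids the query must record adjacency in its hidden values. The part where adjacency is already recorded provides a finite set of digits. A countdown with these digits then forces adjacency on a longer part.

We first remove unions by a standard selector construction.

**Lemma 9.2.** *From views and a nonempty union of satisfiable Boolean CQACs, one can construct in polynomial time a single Boolean CQAC and new views, with the same heads and ACs as the old ones, that have the same forcing instances.*

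*Proof.* Let the disjuncts be $Q^1,\dots,Q^u$, with disjoint variables. Add a column to every base relation, and put $0$ in this column in the view definitions. To each view body add, for every $i$:

- a ground database satisfying $Q^i$, with $i$ in the new column;
- the atom $\mathit{sel}(1,\dots,i-1,0,i+1,\dots,u)$.

The new query consists of $\mathit{sel}(G_1,\dots,G_u)$ and all the $Q^i$, where $Q^i$ uses $G_i$ in the new column. In a completion of a nonempty instance, it holds exactly when some $Q^i$ holds on the atoms tagged $0$. The empty instance forces neither query. ∎

### 9.1. An instance that determines its successor function

**Construction of the views.** Let $k=h+2$, and take

$$v_0(Y)\ \text{:-}\ p(Y,S,D_k,\dots,D_1,T,A,B),\qquad v_j(Y)\ \text{:-}\ m_j(Y)\ \ (1\le j\le k),\qquad \mathit{stop}()\ \text{:-}\ \mathit{end}(0).$$

Call $Y$ a *point* if $v_0(Y)$ is in the instance. A completion assigns to each point the values $S(Y),T(Y),A(Y),B(Y)$ and a vector of *digits* $D(Y)=(D_k(Y),\dots,D_1(Y))$. Vectors are compared lexicographically, with $D_k$ most significant.

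**Construction of the query.** The query says that one of the rules R1–R7 is violated. In the rules, $Y,Y',E$ range over points, and a condition on the point $0$ or $1$ applies only if that point is present. The violation of each rule is a union of polynomially many CQACs, so Lemma 9.2 applies after unsatisfiable disjuncts are dropped. The first five rules follow.

- **R1.** $S(Y)>Y$, and no point lies strictly between $Y$ and $S(Y)$.
- **R2.** $S(0)=1$ and $D(1)=(1,0,\dots,0)$.
- **R3.** Every digit is nonnegative, and no digit of any point lies strictly between $Y$ and $S(Y)$.
- **R4.** If $1\le Y<Y'$, then $D(Y')\le D(Y)$. If also $m_j(Y')$ holds, the two vectors differ in one of the positions $k,\dots,j$.
- **R5.** Suppose that $1\le Y<Y'$, that $D_j(Y)=S(E)$, and that $D_i(Y)=0$ for all $i<j$. Then
$$D(Y')\le\big(D_k(Y),\dots,D_{j+1}(Y),\,E,\,Y,\dots,Y\big),$$
and equality implies $S(Y)=Y'$.

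**Construction of the instance.** Put $\delta(1)=(1,0,\dots,0)$. If $\delta(p)$ is not zero, let $j$ be its lowest nonzero position, and put

$$\delta(p+1)=\big(\delta_k(p),\dots,\delta_{j+1}(p),\,\delta_j(p)-1,\,p,\dots,p\big).$$

We call $j$ the *level* of $p+1$. The sequence decreases strictly and reaches zero at some position $L$. The digits of both $\delta(p)$ and $\delta(p+1)$ are at most $p$.

If the lowest $j$ digits of $\delta(p)$ all equal $p-1$, they first become all zero at position $F_j(p)-1$. This follows by induction on $j$: digit $j$ runs through $p$ values, and each value lasts from some position $p'$ to $F_{j-1}(p')-1$. Since $\delta(2)=(0,1,\dots,1)$, we get

$$L=F_{h+1}(2)-1=F_h(F_h(2))-1\ge\mathrm{Ack}(h).$$

Let $W$ consist of $v_0(0),\dots,v_0(L)$ and of the facts $v_j(p)$, where $2\le p\le L$ and $j$ is the level of $p$. Rules R1–R5 hold on $W$ with $S(p)=p+1$, with $D(0)$ zero, and with $D(p)=\delta(p)$ for $p\ge1$. We call these the *intended values*.

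**Lemma 9.3.** *In every completion of $W$ that satisfies R1–R5, we have $D(p)=\delta(p)$ for $1\le p\le L$, and $S(p)=p+1$ for $0\le p<L$.*

*Proof.* We show by induction on $p$ that $D(p)=\delta(p)$ and that $S(q)=q+1$ for $0\le q<p$. The case $p=1$ is R2.

Assume the statement for some $p<L$, and put $x=\delta(p+1)$. By R5, $D(p+1)\le x$. By R3, every digit in the interval $[0,p]$ is an integer.

Let $e_i$ be the last position at which $\delta$ agrees with $x$ in all digits above $i$. Thus $e_k=L$ and $e_0=p+1$. We prove the following by downward induction on $i$:

$$D_l(q)=x_l\quad\text{for all } l>i\text{ and } p+1\le q\le e_i. \tag{2}$$

For $i=k$ there is nothing to prove. Suppose that (2) holds for some $i\ge1$.

On the positions from $p+1$ to $e_i$, the digit $D_i$ is nonincreasing by R4. It starts at no more than $x_i\le p$ and stays nonnegative, so its values are integers. By R4, it drops strictly at every position of level $i$ in $(p+1,e_i]$.

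There are exactly $x_i$ such positions, because $\delta_i$ counts down from $x_i$ to $0$ there. All of them come after $e_{i-1}$. Hence $D_i$ equals $x_i$ on $[p+1,e_{i-1}]$, which proves (2) for $i-1$.

For $i=0$, we obtain $D(p+1)=x$. The equality case of R5 then gives $S(p)=p+1$. ∎

### 9.2. Simulating a counter machine

Let $M$ be a deterministic two-counter machine, started with both counters zero. Its states are positive integers, and $q_0$ is the initial state. We use $T$ for the state and $A,B$ for the counters.

- **R6.** $(T,A,B)(0)=(q_0,0,0)$. Moreover, suppose that $Y'=S(Y)$ is a point and that $T(Y)=q$.
  - Let $q$ increment the first counter and go to $q'$. If $A(Y)=E$, then $(T,A,B)(Y')=(q',S(E),B(Y))$.
  - Let $q$ go to $q'$ when the first counter is zero, and otherwise decrement it and go to $q''$. If $A(Y)=0$, then $(T,A,B)(Y')=(q',0,B(Y))$. If $A(Y)=S(E)$ with $E\ge0$, then $(T,A,B)(Y')=(q'',E,B(Y))$.
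  - Instructions on the second counter are treated symmetrically.
- **R7.** If $\mathit{end}(0)$ holds, then no $T(Y)$ is the accepting state.

Given $S$, the *chain* is the sequence $y_0=0$, $y_{i+1}=S(y_i)$, continued as long as its members are points.

**Lemma 9.4.** *Fix $S$ satisfying R1. Rule R6 implies that $T(y_i)$ is the state of $M$ at time $i$, whenever both are defined. Moreover, $T,A,B$ can be chosen to satisfy R6 with $T=0$ at all other points.*

*Proof.* If $M$ has configuration $(q,a,a')$ at time $i$, then $a,a'\le i$. Induction on $i$ shows that R6 gives $(T,A,B)(y_i)=(q,y_a,y_{a'})$.

Conversely, assign these values along the chain and assign $0$ elsewhere. By R1, the function $S$ is injective on points, and $S(E)>0$ for $E\ge0$. So $y_a=S(E)$ with $E\ge0$ holds only if $a\ge1$ and $E=y_{a-1}$. Every applicable clause of R6 therefore describes the actual step of $M$, and is satisfied. ∎

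*Proof of Theorem 9.1.* (1) Let $M$ have one state $q_0$, in which it increments forever. Replace R7 by the following rule: if $\mathit{end}(0)$ holds, no point $Y\ge1$ has both $T(Y)=q_0$ and $D(Y)$ zero.

By Lemmas 9.3 and 9.4, the instance $W\cup\{\mathit{stop}()\}$ forces the query, since R1–R6 imply that the new rule is violated at $L$.

Now remove any fact $v_0(p)$. Keep the intended values, and choose $T,A,B$ as in Lemma 9.4. The chain no longer reaches $L$, so all rules hold. Hence every minimal forcing subinstance contains all $L+1>\mathrm{Ack}(h)$ facts $v_0(p)$. Apply Lemma 3.1.

(2) By Theorem 8.1, the critical pairs can be listed in time $\mathrm{Ack}(2^{O(n)})$. This proves membership.

For hardness, take a problem in ACKERMANN. The standard simulation of Turing machines by counter machines has elementary overhead. From an input we can therefore compute, primitive recursively, a machine $M$ and a number $h$ such that $M$ halts within $\mathrm{Ack}(h)$ steps and accepts exactly when the input is positive [18]. Use the rules R1–R7 for this $M$ and $h$.

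Suppose that $M$ accepts. The instance $W$ does not force the query, by the intended values and Lemma 9.4. The instance $W\cup\{\mathit{stop}()\}$ does, by Lemmas 9.3 and 9.4. So $\mathit{stop}$ is needed.

Suppose that $M$ rejects, and let $I$ be any instance that does not force the query. Take a completion satisfying the rules, and choose $T,A,B$ again as in Lemma 9.4. This does not affect R1–R5, and the accepting state does not occur. Hence $I\cup\{\mathit{stop}()\}$ does not force the query either. So $\mathit{stop}$ is not needed. ∎

## 10. Over the integers, existence is undecidable

**Theorem 10.1.** *Let values range over the integers, and allow rewritings to contain arbitrary integer constants. It is undecidable whether a Boolean CQAC has a contained rewriting, even for a single unary view that is a CQ with constants.*

*Proof.* A forcing instance is itself a ground contained rewriting, and the image of a match of a contained rewriting is a forcing instance. So the question is again whether some instance forces the query.

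Given a two-counter machine $M$, use the view $v_0(Y)\ \text{:-}\ p(Y,S,T,A,B)$. Take the rules R1 and R6, and the rule that no $T(Y)$ is accepting. Apply the construction of Lemma 9.2 to those disjuncts that are satisfiable over the integers, using integer databases.

Suppose that $M$ accepts at time $L$. On the points $0,\dots,L$, rule R1 alone gives $S(p)=p+1$ for $p<L$. By Lemma 9.4, this instance forces the query.

Suppose that $M$ never accepts. On any instance, put $S(Y)=Y+1$ and choose the other values by Lemma 9.4. All rules hold, so no instance forces the query. ∎

## 11. Conclusions

Over the rationals, the existence of a contained rewriting can be decided for all CQAC queries and views, although no elementary function bounds the length of the rewriting. For views of arity at most one, the same pumping lemma yields the whole MCR, whose worst-case size is Ackermannian.

Several questions remain open. For semi-interval queries and views of fixed arity $r\ge2$, the height of the tower is exactly $r$. For arbitrary CQAC queries, our bounds place it between $r$ and $2r$. We have also not shown that the bound of Theorem 7.1 is tight. Finally, Theorem 8.1 does not extend to all binary views [3], and it would be useful to characterize the individual view sets over which every CQAC has a finite MCR.

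## References

[1] S. Abiteboul and O. M. Duschka. Complexity of answering queries using materialized views. PODS, 1998.

[2] F. N. Afrati and M. Damigos. Semi-interval comparison constraints in query containment and their impact on certain answer computation. arXiv:2509.10138, 2025.

[3] F. N. Afrati, C. Li and P. Mitra. Rewriting queries using views in the presence of arithmetic comparisons. *Theoretical Computer Science* 368, 2006.

[4] A. Barsukov, M. Pinsker and J. Rydval. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254.

[5] M. Benedikt, P. Bourhis, B. ten Cate and G. Puppis. Querying visible and invisible information. LICS, 2016.

[6] D. Duffus, H. Lefmann and V. Rödl. Shift graphs and lower bounds on Ramsey numbers $r_k(l;r)$. *Discrete Mathematics* 137, 1995.

[7] A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae* 43, 1956.

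[8] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3) 2, 1952.

[9] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS, 2011.

[10] C. C. Harner and R. C. Entringer. Arc colorings of digraphs. *Journal of Combinatorial Theory, Series B* 13, 1972.

[11] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.

[12] B. Klin, E. Kopczyński, J. Ochremiak and S. Toruńczyk. Locally finite constraint satisfaction problems. LICS, 2015.

[13] A. Klug. On conjunctive queries containing inequalities. *Journal of the ACM* 35, 1988.

[14] A. Y. Levy, A. O. Mendelzon, Y. Sagiv and D. Srivastava. Answering queries using views. PODS, 1995.

[15] R. van der Meyden. The complexity of querying indefinite data about linearly ordered domains. *Journal of Computer and System Sciences* 54, 1997.

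[16] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[17] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2) 30, 1930.

[18] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[19] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS, 2010.

[20] H. Sternbach and S. Cohen. How can we shrink the family of test databases? Query containment with nulls and comparisons. arXiv:2609.16218, 2026.
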